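# COEXISTENCE OF CONVENTIONS IN LINEAR LEARNING MODELS ON THE SQUARE LATTICE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Our object is to show that the ergodic behavior of many-person linear learning models can fail in an infinite population, for an open set of reinforcement schedules, even when all subjects are alike and each treats his four nearest neighbors alike. We deduce this from a theorem on spin systems. Consider the two-state systems on $\mathbb Z^2$ in which the rate of change of a site depends only on its value and on the number of neighbors that disagree with it. In Section 2 we prove that a non-empty open set of these systems, with all ten rates positive, have more than one stationary distribution.

The learning models are defined in Section 3. On each trial every subject makes one of two responses. He may then be reinforced, and his response probability moves a fraction $\theta$ of the way toward the reinforced response. Lamperti and Suppes [9, Theorem 4.2] proved that a finite group of such subjects forgets its initial state if both reinforcements always have positive probability. In Section 4 we find open sets of schedules with this same positivity for which a lattice population keeps either response as a convention forever. On an $m\times m$ torus it keeps it for $e^{cm}$ trials.

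If the schedule may use the responses of all four neighbors, this happens for every $\theta$. For small $\theta$ it happens even in a two-person game with a randomly chosen neighbor, with reinforcement by reward and by rare imitation. The game is a stag hunt in which one convention is better in payoff and slightly better in risk, and the other convention nevertheless persists. For monotone two-person schedules this is impossible when $\theta=1$.

The familiar theory suggests a different answer. Under the logit rule, which is a stochastic Ising model, two phases occur only when neither convention is risk dominant (Blume [4], Liggett [10, Chapter IV]). Best replies with rare mistakes also select the risk-dominant convention on the lattice (Ellison [6]). Coexistence on an open set of parameters was discovered by Toom [15]; see also Bennett and Grinstein [2] and Bramson and Gray [5]. Toom's example singles out the north and east neighbors. More symmetric rules can be built on larger neighborhoods (compare Pippenger [13]), but a deterministic monotone rule which counts the four nearest neighbors cannot erase islands of both values.

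The mechanism we use is due to Liu, Guo and Evans [11]. They observed in simulations of the quadratic contact process that horizontal and diagonal boundaries can move in opposite senses. We identify rates for which both motions can be proved. We know of no earlier proof of coexistence on an open set within the ten-parameter family above.

The open sets obtained are very small. We do not decide the two-person case for intermediate $\theta$, nor the ergodicity of the symmetric majority-vote model.

## 2. Nearest-Neighbor Spin Systems.

Each site $z=(x,y)$ of $\mathbb Z^2$ has the value 0 or 1. If $k$ of its four neighbors have the opposite value, a 0 changes at rate $b_k$ and a 1 changes at rate $d_k$.

We use the following construction. Fix $\bar c>\max b_k+\max d_k$. Each site has a Poisson clock of rate $\bar c$, and each ring carries an independent uniform variable. At a ring the site takes the value 1 exactly when this variable is below a *threshold*, which is $b_k/\bar c$ for a 0 and $1-d_k/\bar c$ for a 1. If both sequences of rates are nondecreasing, the construction preserves the order of configurations.

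Throughout this section we assume that

$$0=b_0\le b_1\le\dots\le b_4,\qquad 0=d_0\le d_1\le\dots\le d_4,\qquad d_2=1,\quad d_3\ge2, \tag{2.1}$$

and that $\delta=d_1$ and $h=b_2-1$ satisfy

$$0<8\delta<h,\qquad h^3b_3^2\le10^{-7}\delta^2,\qquad b_1b_3\le10^{-4}\delta. \tag{2.2}$$

In particular $h<10^{-7}$. An example is

$$(b_k)=(0,0,1+10\delta,2,2),\qquad (d_k)=(0,\delta,1,2,2),\qquad 0<\delta\le10^{-11}. \tag{2.3}$$

Thus corners slightly favor the ones, while flat boundaries slightly favor the zeros. We shall show that the ones advance across a diagonal boundary and the zeros advance across a horizontal one.

Both proofs use a comparison. Let $\Lambda$ be a set of sites determined by a non-explosive countable Markov chain, no move of which removes more than one site. Fix a value $\alpha$, and compute flip rates in the configuration which equals $\alpha$ exactly on $\Lambda$. Suppose that:

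(A) each site outside $\Lambda$ with a positive flip rate has a move of its own, of at least that rate, which adds it and removes nothing;

(B) the moves removing a given site have total rate at most its flip rate.

If all sites of value $\alpha$ lie in $\Lambda$ initially, the processes can be coupled so that this remains true. Indeed, by monotonicity of the rates, each flip to $\alpha$ outside $\Lambda$ can be accompanied by its own move, and each removal of a site of value $\alpha$ can be accompanied by a flip of that site.

The first lemma uses the correspondence between staircases and the exclusion process (Rost [14]), together with long jumps like those of Hammersley's process [1].

**Lemma 2.1.** *Fix $v<(h-8\delta)/2$ and $\tau>0$, and put $t=\tau n$. On the cylinder $\mathbb Z^2/(n,-n)\mathbb Z$, start with zeros exactly where $x+y\le0$. The probability that some zero has $x+y>-vt$ at time $t$ tends to $0$ as $n\to\infty$.*

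**Proof.** Draw the sites as unit squares. A *staircase* is a non-empty proper subset of the cylinder which contains the left and lower neighbors of each of its sites. Its boundary has $n$ steps to the right, written $\mathsf H$, and $n$ steps down, written $\mathsf V$. Indexing the steps by $x-y$ modulo $2n$ gives a cyclic word. Let a staircase $\Lambda$ make the following moves at each occurrence of the pattern on the left:

$$\mathsf{HV}\to\mathsf{VH}\ \text{ at rate }1+h,\qquad \mathsf{VH}\to\mathsf{HV}\ \text{ at rate }1,$$

$$\mathsf{VH}^j\to\mathsf H^j\mathsf V\quad\text{and}\quad \mathsf V^j\mathsf H\to\mathsf{HV}^j\qquad(j\ge1),\ \text{ each at rate }\delta .$$

The first move removes an outer corner and the second fills an inner corner. The third adds the site above a horizontal step, together with the missing sites to its left. The fourth adds the site to the right of a vertical step, together with the missing sites below it. A site outside $\Lambda$ has at most two neighbors in $\Lambda$, and has two only at an inner corner. Hence (A) and (B) hold with $\alpha=0$.

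The uniform distribution on words is stationary, because every word is entered and left at the same total rate. For the first two kinds of move, this holds because $\mathsf{HV}$ and $\mathsf{VH}$ occur equally often. For the third, each letter $\mathsf H$ ends exactly one block $\mathsf{VH}^j$ and begins exactly one block $\mathsf H^j\mathsf V$. The fourth is treated in the same way. We start from a uniform word and take the lowest staircase with that word which contains the initial zeros.

Let $A_t$ be the net number of sites added up to time $t$. Its drift is

$$-h\Gamma+\delta\sum_{i=1}^{2n}j_i ,$$

where $\Gamma$ counts the occurrences of $\mathsf{HV}$ and $j_i$ is the size of the move of rate $\delta$ belonging to the $i$th step. Under the uniform distribution $P(j_i>j)\le2^{-j}$, and any fixed number of letters are asymptotically independent and fair. Truncation and Chebyshev's inequality give $\Gamma/n\to1/2$ and $\sum j_i/n\to4$ in mean. The martingale part of $A_t$ has variance $O(nt)$. By stationarity,

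$$A_t/(nt)\to-(h-8\delta)/2\quad\text{in probability.}$$

Adding a site raises $x+y$ by 2 at one of the $2n$ vertices of the boundary. The mean of $x+y$ over these vertices therefore changes by $A_t/n$. At times $0$ and $t$ the word is uniform, so the oscillation of $x+y$ along the boundary is $o(n)$ in probability. The lemma follows.

**Lemma 2.2.** *Put $v=\delta/(35b_3)$. On the cylinder $\mathbb Z^2/(n,0)\mathbb Z$, $n\ge3$, start with ones exactly where $y\le0$. The probability that some one has $y>-vt$ at time $t$ is at most $\frac52n(2/e)^{vt}$.*

**Proof.** We first construct the comparison process. Call a pair of adjacent columns a *bond*, so that each column belongs to two bonds. Each bond $e$ has an integer height $G_e$, initially 0. A column whose two bonds have equal heights may carry a *mark*; initially none does. The *top* of a column is the smaller height of its two bonds, less one if the column is marked. Let $\Lambda$ consist of the sites at or below the tops.

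A column with bonds $e,e'$, where $G_e\le G_{e'}$, causes the following moves.

1. If $G_e<G_{e'}$, then $G_e$ rises by one at rate $1+h$, and $G_{e'}$ falls by one at rate $1-\delta$.
2. If $G_e=G_{e'}$ and the column is unmarked, it becomes marked at rate $\delta$.
3. If the column is marked, the mark is erased at rate $b_3$, and each of $G_e,G_{e'}$ falls by one at rate $1-\delta$.
4. For each $y$ with $G_e<y\le G_{e'}+1$, at rate $b_1$ both heights are replaced by their maxima with $y$.

A mark is also erased whenever either of its bonds changes height. The total rate grows at most linearly with the number of moves made, so there is no explosion.

We check (A) with $\alpha=1$. Consider a site outside $\Lambda$ at level $y$ in this column. Its neighbor across a bond can lie in $\Lambda$ only if that bond has height at least $y$.

- If $y\le G_e$, the column is marked. The site has at most three neighbors in $\Lambda$, and erasing the mark adds it.
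- If $y=G_e+1\le G_{e'}$, it has at most two such neighbors, and the rise in move 1 adds it.
- Otherwise it has at most one, and if it has one, move 4 adds it.

For (B), note that a fall does not alter the top of the column causing it. It can remove only the top site of the other column of the bond. That site then has a neighbor outside $\Lambda$ in the column causing the fall. Hence a top site with $j$ horizontal neighbors outside $\Lambda$ is removed at rate at most $\delta+j(1-\delta)\le d_{1+j}$, as required.

We next construct a function which decreases on the average. Put

$$\kappa=\frac1{7b_3},\qquad J=\Big\lceil\frac{48h}{\kappa\delta}\Big\rceil\le\frac{337hb_3}{\delta},\qquad w(j)=j+3h\sum_{i=0}^{j-1}(J-i)_+ .$$

The function $w$ is concave and vanishes at 0, so it is subadditive. Also $w(j)-j$ is nondecreasing, and is at most $3hJ^2\le1/4$ by (2.2).

The set $S_y=\{e:G_e\ge y\}$ splits into runs of consecutive bonds, the whole cycle counting as one run. Let $w(S_y)$ be the sum of $w$ over the lengths of these runs. Adding one bond to any such set increases this sum by an amount between $3/4$ and $5/4$.

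Let $g_x$ be the larger bond height at column $x$. An *end* is a pair $(x,y)$ such that exactly one bond of column $x$ is in $S_y$. Define

$$M=\sum_e2^{G_e},\qquad K=\sum_{\text{ends }(x,y)}2^y,\qquad D=\sum_{x\text{ marked}}2^{g_x},\qquad W=\sum_y2^yw(S_y)-\kappa D .$$

We have $\sum_y2^y|S_y|=2M$, $D\le M$, and $M\le\sum_x2^{g_x}\le2M$. In particular $M\le W\le\frac52M$.

Consider the effect of move 1 on the first term of $W$. At an end belonging to a run of length $j$, let $\Delta^+$ be the increase of $w(S_y)$ on adding the missing bond. Let $\Delta^-$ be its decrease on removing the other bond. Then $\Delta^-=w(j)-w(j-1)$, and $\Delta^+\le w(j+1)-w(j)$ by subadditivity. Consequently

$$(1+h)\Delta^+-(1-\delta)\Delta^-\le-3h\,1_{\{j\le J\}}+\tfrac54(h+\delta)\le-h+3hj/J .$$

In a given column the rise actually occurs only at the lowest end, and the fall only at the highest. Counting both at every end gives an upper bound: each extra fall at a level $y$ is paired with an extra rise at level $y+1$, and $2\cdot\frac34\ge\frac54$. A run has at most two ends, so the contribution of move 1 to the drift is at most

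$$-hK+12hM/J .$$

The remaining contributions are as follows.

- Columns with unequal bond heights contribute at most $K$ to $\sum2^{g_x}$. Move 2 therefore contributes at most $-\kappa\delta(M-K-D)$.
- The falls in move 3 contribute at most $-\frac32(1-\delta)D\le-D$ to the first term of $W$.
- Moves 1 and 3 erase a given mark at total rate at most $b_3+5$. This contributes at most $\kappa(b_3+5)D$.
- Move 4 at level $y$ raises $W$ by at most $(5+3\kappa)2^y\le6\cdot2^y$, erased marks included. Summing over levels and columns gives at most $48b_1M$.

The total coefficients of $K$ and $D$ are nonpositive. Each of $12h/J$ and $48b_1$ is at most $\kappa\delta/4$. The drift of $W$ is therefore at most $-\kappa\delta M/2\le-vW$. It follows that $e^{vt}W_t$ is a nonnegative supermartingale and that $EM_t\le\frac52ne^{-vt}$. A one above level $-vt$ forces $M_t>2^{-vt}$, so Markov's inequality completes the proof.

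We now put these estimates in finite form. Write $\ell_0(z)=y$, $\ell_1(z)=x+y$, and $Q_m=[-m,m]^2$. Given integers $R$ and $L$, a *test* for the value $\alpha$ is the process in $Q_{RL}$ with all outside sites held at $1-\alpha$. It starts with $\alpha$ on a specified subset of $Q_{RL}$ and $1-\alpha$ elsewhere. In the two *half tests* this subset is given by $\ell_\alpha>3L$ and by $-\ell_\alpha>3L$. In the *full test* it is all of $Q_{RL}$.

**Lemma 2.3.** *There is an $R$ such that for every $\epsilon>0$ one can choose $L$ and $T$ with the following properties for $\alpha=0,1$. Each half test equals $\alpha$ throughout $Q_L$ at time $T$ with probability greater than $1-\epsilon$. The full test equals $\alpha$ at the origin throughout $[0,T]$ with probability greater than $1-\epsilon$.*

**Proof.** Take $v>0$ smaller than both $(h-8\delta)/2$ and $\delta/(35b_3)$. Put $T=6L/v$, and choose $R\ge1+72\bar c/v$.

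The outside of $Q_{RL}$ can influence $Q_L$ by time $T$ only along a path of $j=(R-1)L$ distinct sites whose clocks ring in succession. The probability of such a path is at most $|Q_L|(4\bar cT)^j/j!$. This tends to 0 as $L\to\infty$, because $j\ge12\bar cT$.

With probability tending to 1, a half test therefore agrees on $Q_L$ with a process on a cylinder with $n=3RL$, started from a half-cylinder. Apply Lemma 2.1 or 2.2, after a translation and possibly the reflection $z\to-z$. With probability tending to 1 the value $1-\alpha$ has retreated to $\pm\ell_\alpha\le-3L$, which misses $Q_L$. The full test is compared in the same way with the constant configuration, which never changes.

The next lemma is a case of Toom's stability theorem [15]. The proof follows the method of Berman and Simon [3] and Gács [7].

**Lemma 2.4.** *Let $\ell$ be $\ell_0$ or $\ell_1$. Suppose that, at random, some points $(u,i)$ of $\mathbb Z^2\times\{0,1,\dots\}$ are called bad and some are called errors, in such a way that*

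(a) *no point of level $i=0$ is bad;*

(b) *each bad point $(u,i)$ which is not an error has two bad parents $(u^\pm,i-1)$, with $|u^\pm-u|_\infty\le R$ and $\pm\ell(u^\pm-u)\ge1$;*

(c) *each finite set $F$ consists entirely of errors with probability at most $\rho^{|F|}$.*

*If $\rho$ is small enough in terms of $R$, each point is bad with probability at most $C\rho$, where $C=C(R)$. If the errors have period $m$ in both coordinates of $u$, and* (c) *is assumed only for sets of spatial diameter at most $N$, the bound at level $i$ is $C\rho+im^2e^{-\lfloor N/2R\rfloor}$.*

**Proof.** Join each bad point which is not an error to its parents by *arrows*, and join the two parents to each other by a *fork*. Along a fork $\ell$ changes by at most $4R$. A *cluster* of level $i$ is the set of points of level $i$ in one component of the graph of bad points and arrows, restricted to levels at most $i$. Call that component its *body*.

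We claim that any points $P,P'$ of one cluster are joined by a walk with $a$ arrows and $f$ forks which visits $f+1$ distinct errors of the body, and for which

$$\ell(P)-\ell(P')+a\le4Rf . \tag{2.4}$$

A bad error forms a cluster by itself, and the empty walk serves. In any other cluster all points have parents. A path of arrows passes through level $i$ only by going between parents of one point. Hence the clusters of the parents $P^+$ and $P'^-$ are linked by a chain of $j+1$ distinct clusters of level $i-1$, for some $j\ge0$, with consecutive ones joined by forks.

By induction on the level, cross each of these clusters by a walk of the required kind. Join the walks by the $j$ forks, and add the arrows from $P$ and to $P'$. The bodies are disjoint, so the number of errors obtained is again one more than the number of forks. Adding the inequalities (2.4) and using $\ell(P)-\ell(P')+2\le\ell(P^+)-\ell(P'^-)$ proves the claim.

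Take $P'=P$. Every bad point then begins a walk with $j$ vertices, for some $j$, among which are at least $j/(4R+1)$ distinct errors. There are at most $C_1^j$ choices of such a walk and of the designated errors, where $C_1=C_1(R)$. Summing (c) over these choices gives $C\rho$.

In the periodic case this estimate covers walks with at most $j_0=\lfloor N/2R\rfloor$ vertices. A longer walk contains $j_0$ consecutive vertices with at least $j_0/(8R+2)$ distinct errors. Up to periodicity such a piece has at most $im^2$ starting points. The added probability is at most $im^2C_1^{j_0}\rho^{j_0/(8R+2)}\le im^2e^{-j_0}$.

**Theorem 2.1.** *Let the rates satisfy* (2.1) *and* (2.2)*, and let $\eta>0$. There are $\epsilon_1,c>0$ such that every system whose ten rates are within $\epsilon_1$ of these has the following property. Started from the constant configuration $\alpha$, for either $\alpha$, each site has the value $\alpha$ at each time with probability at least $1-\eta$. On the $m\times m$ torus, for large $m$, the same holds up to time $e^{cm}$.*

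**Proof.** Take $R$ from Lemma 2.3, then $\epsilon$ small in terms of $R$ and $\eta$, and then $L$ and $T$. Construct the perturbed system and all the unperturbed tests from the same clocks.

Call a ring *doubtful* if its uniform variable is within $\epsilon_1/\bar c$ of one of the unperturbed thresholds. At all other rings the two rules agree. Choose $\epsilon_1$ so small that $\bar c$ still exceeds all the rates, and that a doubtful ring occurs in $Q_{RL}$ during time $T$ with probability less than $\epsilon$.

Call $(u,i)$ bad if the block $Lu+[0,L)^2$ contains a value other than $\alpha$ at time $iT$. For $i\ge1$, call it an error if either of the following occurs in $Lu+Q_{RL}$ during $((i-1)T,iT]$:

- there is a doubtful ring;
- one of the two translated half tests fails to end with $\alpha$ throughout $Lu+Q_L$.

Suppose $(u,i)$ is bad and is not an error. By preservation of order, the starting set of each half test meets a block which was bad at time $(i-1)T$. This gives (b) of Lemma 2.4 with $\ell=\ell_\alpha$.

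Errors have probability at most $3\epsilon$, and errors at distinct points whose first coordinates $u$ are congruent modulo $2R+1$ are independent. This gives (c) with $\rho=(3\epsilon)^{1/(2R+1)^2}$.

Now let $iT\le t\le(i+1)T$. The site $z$ has value $\alpha$ at time $t$ unless a block meeting $z+Q_{RL}$ was bad at time $iT$, or there is a doubtful ring in that box, or the full test there fails. The probability of these events is at most $(2R+1)^2C\rho+2\epsilon$, which we can make less than $\eta/2$.

For the torus, extend the clocks periodically to the plane. When $m$ is large, (c) holds for sets of spatial diameter at most $m/2L$. The second part of Lemma 2.4 then gives the result. Q.E.D.

**Corollary.** *There is a non-empty open set of positive, increasing rates for which the system has at least two stationary distributions. Its closure contains the majority rule $(b_k)=(d_k)=(0,0,1,2,2)$.*

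To see this, apply the theorem to (2.3) with $\eta<1/2$, and take weak limits of time averages from the two constant configurations.

## 3. Definition of the Lattice Learning Models.

One subject occupies each site of $\mathbb Z^2$, or of a torus. On trial $n$ the subject at $z$ makes response 1 with probability $p_n(z)$, and otherwise makes response 0. Given the past, the responses are independent. Each subject then receives a reinforcement $E_1$ of response 1, a reinforcement $E_0$ of response 0, or no reinforcement. With $0<\theta\le1$,

$$p_{n+1}(z)=\begin{cases}(1-\theta)p_n(z)+\theta&\text{after }E_1,\\(1-\theta)p_n(z)&\text{after }E_0,\\p_n(z)&\text{after no reinforcement.}\end{cases} \tag{3.1}$$

Apart from the labels, this is the two-response Estes model under Axioms M and I of [9].

A *local schedule* consists of twenty numbers $\pi_e(a,k)$. Each is the probability of $E_e$ for a subject who made response $a$ while $k$ of his neighbors made response 1. Given the responses, the reinforcements are independent. We call the schedule

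- *positive* if all the numbers are positive;
- *attractive* if $\pi_1$ is nondecreasing and $\pi_0$ is nonincreasing in $a$ and $k$;
- *two-person* if the numbers are affine functions of $k$.

The last condition means that each subject picks one neighbor at random and is reinforced according to their two responses alone. Such schedules have eight parameters. On a finite torus every positive schedule satisfies the hypotheses of [9, Theorem 4.2].

We give each subject two uniform variables $U,U'$ per trial. He responds 1 if $U<p_n(z)$. He receives $E_1$ if $U'<\pi_1$, and $E_0$ if $U'>1-\pi_0$. For an attractive schedule this construction preserves the order of the states $p_n$.

Our examples are small perturbations of the schedules

$$\pi_1(1,k)=s_k,\qquad\pi_0(0,k)=s'_k,\qquad\pi_1(0,k)=\mu\beta_k,\qquad\pi_0(1,k)=\mu\gamma_{4-k}. \tag{3.2}$$

Here $0<s_k,s'_k<1$, the sequences $s,\beta,\gamma$ are nondecreasing, $s'$ is nonincreasing, and $\beta_0=\gamma_0=0$. For small $\mu$ these schedules are attractive. The first two terms reward the response made. The last two reinforce the opposite response, an event we call a *switch*.

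In particular, let $a_{ij}$ be the probability that response $i$ is rewarded against a partner making response $j$. Suppose also that after a mismatch the partner's response is reinforced with probability $\mu$. This is the two-person schedule with

$$s_k=\tfrac k4a_{11}+(1-\tfrac k4)a_{10},\qquad s'_k=\tfrac k4a_{01}+(1-\tfrac k4)a_{00},\qquad\beta_k=\gamma_k=\tfrac k4. \tag{3.3}$$

Response 1 is *payoff dominant* if $a_{11}>a_{00}$, and *risk dominant* if $s_2>s'_2$.

## 4. Coexistence Theorems for Learning Models.

**Definition.** A model *retains both conventions with error $\eta$* if the following holds for $\alpha=0$ and $\alpha=1$. When $p_1\equiv\alpha$, each subject makes response $\alpha$ on each trial with probability at least $1-\eta$. On the $m\times m$ torus, for large $m$, the same is true for the first $e^{cm}$ trials, with some $c>0$.

If $\eta<1/2$, the infinite model then has at least two stationary distributions, since it is a Feller process on a compact space.

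We begin with a single subject whose responses 1 and 0 are rewarded with fixed probabilities $s,s'>0$, and who never receives a switch. This is the absorbing model studied by Karlin [8].

**Lemma 4.1.** *The probability that this subject's responses are constant from trial $n$ onward tends to $1$, locally uniformly in $s,s'$. Starting from $p=\theta$, the probability that they are eventually $1$ is a function $\phi(r)$ of $r=s/s'$. It is positive, continuous and nondecreasing, and $\phi(1)=\theta$.*

**Proof.** Put $q=1-p$, and let $N_j$ count the successes in the first $j$ of a sequence of independent trials of probability $s$. If $q\le1/2$, Jensen's inequality shows that all future responses are 1 with probability

$$E\prod_{j\ge0}\big(1-q(1-\theta)^{N_j}\big)\ge\exp\Big(-\sum_{j\ge0}(1-\theta s)^j\Big)=e^{-1/(\theta s)} .$$

From any state, a run of $j$ ones followed by a zero has probability at most $(1-\theta s)^j$. The same bounds hold with the responses interchanged. So from every state the next run is infinite with probability bounded below, and finite runs have uniformly geometric tails. This proves the first assertion, and shows that $p_n$ tends to 0 or 1.

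Deleting unreinforced trials shows that $\phi$ depends only on $r$. It is continuous because it is a locally uniform limit of polynomials in $s,s'$. It is positive by the bound above, and monotone by preservation of order. When $r=1$, $p_n$ is a martingale, so $\phi(1)=\theta$.

For the schedule (3.2), define the *effective rates*

$$b_k=\beta_k\,\phi(s_k/s'_k),\qquad d_k=\gamma_k\,\phi(s'_{4-k}/s_{4-k}). \tag{4.1}$$

Call a state *pure* if all its coordinates are 0 or 1.

**Lemma 4.2.** *Run the schedule* (3.2) *on a fixed finite set of sites, with the other subjects held in a pure state. Let the initial state be within $\mu^2$, in each coordinate, of a pure state $\sigma$. Let $\xi_t$ be the spin system with rates* (4.1) *and the same boundary values, started from $\sigma$. For each pure $\sigma'$ and each $T$,*

$$P(\text{the state after }n\text{ trials is within }\mu^2\text{ of }\sigma')-P(\xi_{\mu n}=\sigma')\to0$$

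*as $\mu\to0$, uniformly in $n\le T/\mu$ and in the initial state.*

**Proof.** Define an auxiliary process which starts exactly at $\sigma$. It does not change until some subject receives a switch. Suppress all other switches on that trial and on the next $n_0=\lceil\mu^{-1/2}\rceil$ trials. At the end of this episode, round the state to the nearest pure state and begin again.

During an episode the other subjects are pure and constant. The switched subject therefore follows the model of Lemma 4.1. The probability that he ends at the opposite value tends to the factor $\phi$ in (4.1). The expected number of episodes in $T/\mu$ trials is bounded, and a given trial lies in an episode with probability $O(\mu n_0)$. The geometric waiting times, multiplied by $\mu$, become exponential. Thus the assertion holds for the auxiliary process.

Drive the true process by the same uniform variables. As long as the responses and reinforcements agree, the distance between the two states does not increase except at a rounding. While that distance is at most $\mu^2$, the responses disagree with probability $O(\mu^2)$ per trial. The probability that any switch is suppressed is $O(\mu n_0)$.

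Finally, with probability tending to 1, the switched subject makes a single response throughout the second half of his episode, and is rewarded for it at least $cn_0$ times. Both processes then put him within $(1-\theta)^{cn_0}\le\mu^2$ of the same value, so the distance is at most $\mu^2$ after the rounding also. The total probability of failure tends to 0.

**Theorem 4.1.** *Fix $\theta$ and the sequences in* (3.2)*. Suppose that some positive multiple of the effective rates satisfies* (2.1) *and* (2.2)*. Then for each $\eta>0$ and all sufficiently small $\mu>0$, there is an $\epsilon_1>0$ such that every local schedule within $\epsilon_1$ of* (3.2) *retains both conventions with error $\eta$.*

**Proof.** Multiplying the rates by a constant only changes the unit of time, so Lemma 2.3 applies to (4.1). Choose $R,\epsilon,L,T$ as in the proof of Theorem 2.1, and put $n_1=\lfloor T/\mu\rfloor$.

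Define tests for the learning model with the schedule (3.2). On the starting set take $|p-\alpha|=\mu^2$. Elsewhere take $p=1-\alpha$, and hold this value outside $Q_{RL}$. Say that a subject *conforms* if $|p-\alpha|\le\mu^2$. By Lemmas 2.3 and 4.2, for small $\mu$ each of the following has probability greater than $1-\epsilon$:

- in a half test, all subjects in $Q_L$ conform after $n_1$ trials;
- in the full test, the subject at the origin conforms after any given number $n\le n_1$ of trials.

Fix such a $\mu$. Call a variable $U'$ doubtful if it lies within $\epsilon_1$ of one of the thresholds $\pi_1(a,k)$, $1-\pi_0(a,k)$ of (3.2). Choose $\epsilon_1$ so that a doubtful variable occurs in $Q_{RL}$ during $n_1$ trials with probability less than $\epsilon$.

When none occurs, the perturbed model follows the order-preserving rule (3.2) in that box. If its subjects conform on the starting set of a test, it therefore stays at least as close to $\alpha$ as the test does.

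Call $(u,i)$ bad if some subject in the block $Lu+[0,L)^2$ fails to conform after $in_1$ trials, and define errors as before. The hypotheses of Lemma 2.4 hold with the same $\rho$. The argument of Theorem 2.1 shows that a given response differs from $\alpha$ with probability at most

$$(2R+1)^2C\rho+2\epsilon+\mu^2 .$$

On the torus the same periodic term is added as before. Q.E.D.

**Corollary 1.** *For every $\theta\in(0,1]$ and $\eta>0$ there is a non-empty open set of positive attractive local schedules which retain both conventions with error $\eta$.*

Indeed, take $s_k=s'_k=1/2$, and take for $\beta,\gamma$ the two sequences in (2.3). The effective rates are $\theta\beta_k$ and $\theta\gamma_k$.

In a two-person schedule $\beta$ and $\gamma$ are linear, and the required curvature of the rates must come from $\phi$. We estimate $\phi$ by exponential test functions, a device used for this model by Norman [12].

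**Lemma 4.3.** *If $r<r'<1$, there is a $c>0$ such that, for small $\theta$,*

$$\phi(r')\le e^{-c/\theta},\qquad\phi(r)\le e^{-c/\theta}\phi(r').$$

*If $r>1$, then $\phi(r)$ stays bounded away from $0$ as $\theta\to0$.*

**Proof.** For $\zeta>0$, $\zeta\ne1$, and $q=1-p$, define $\psi=\psi_\zeta(p)$ by

$$\int_0^1\big(\zeta e^{uq\psi}-e^{-up\psi}\big)\,du=0 .$$

The left side has positive derivative in $\psi$ and takes both signs. So $\psi_\zeta$ is well defined and smooth on $[0,1]$. It has the sign of $1-\zeta$ and is strictly decreasing in $\zeta$.

Put $F(p)=\exp(\theta^{-1}\int_0^p\psi_\zeta)$. When $s/s'=r$, the expected increment of $F$ in one trial is

$$s'F(p)\big[rp(e^{q\psi}-1)+q(e^{-p\psi}-1)+O(\theta pq)\big]=s'F(p)\,pq\Big[(r-\zeta)\psi\int_0^1e^{uq\psi}du+O(\theta)\Big].$$

Let $f_\zeta=(F-1)/(F(1)-1)$. For small $\theta$, the process $f_\zeta(p_n)$ is a bounded supermartingale if $r<\zeta$, and a bounded submartingale if $r>\zeta$. Thus $\phi(r)\le f_\zeta(\theta)$ in the first case and $\phi(r)\ge f_\zeta(\theta)$ in the second.

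For $\zeta<1$ we have $\theta\log f_\zeta(\theta)\to-\int_0^1\psi_\zeta$. This limit is negative and strictly increasing in $\zeta$. The two inequalities follow on taking one value of $\zeta$ between $r'$ and 1 and two values between $r$ and $r'$. For $1<\zeta<r$ we have $f_\zeta(\theta)\to1-e^{\psi_\zeta(0)}>0$, which gives the last assertion.

**Theorem 4.2.** *Let the reward probabilities satisfy*

(i) $1>a_{11}>a_{00}\ge a_{01}>a_{10}>0$,

(ii) $a_{11}+a_{10}=a_{00}+a_{01}$.

*For every sufficiently small $\theta$ there is a $\lambda>1$ such that, when $a_{11}$ and $a_{10}$ are multiplied by $\lambda$, the conclusion of Theorem 4.1 holds for the two-person schedule* (3.3).

**Proof.** Let $r_k=s_k/s'_k$ for the original game. These numbers increase with $k$, and $r_2=1$. By (i), the slope of $s_k$ exceeds that of $s'_k$ in absolute value. Hence $s_1s_3<s'_1s'_3$, that is, $r_1r_3<1$. Fix $\lambda_0>1$ with

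$$\lambda_0a_{11}<1,\qquad\lambda_0r_1<\frac1{\lambda_0r_3}<1 .$$

For $1\le\lambda\le\lambda_0$, the effective rates, normalized so that $d_2=1$, are

$$b_k=\frac k2\,\frac{\phi(\lambda r_k)}{\phi(1/\lambda)},\qquad d_k=\frac k2\,\frac{\phi\big(1/(\lambda r_{4-k})\big)}{\phi(1/\lambda)} .$$

They are continuous in $\lambda$ and nondecreasing in $k$, and $0<\delta=d_1\le1/2$. The number $h=b_2-1$ vanishes at $\lambda=1$. For small $\theta$ it exceeds 5 at $\lambda=\lambda_0$, by Lemma 4.3. We may therefore choose $\lambda\in(1,\lambda_0)$ with $h=10\delta$.

For this choice $h\le5$. Since $\phi(1)=\theta$, it follows that $\theta/6\le\phi(1/\lambda)\le\theta$. Consequently

$$b_3\le\frac9\theta,\qquad\delta\le\frac{3\phi(1/r_3)}\theta,\qquad\frac{b_1}\delta\le\frac{\phi(\lambda_0r_1)}{\phi\big(1/(\lambda_0r_3)\big)},\qquad d_3\ge\frac{\phi\big(1/(\lambda_0r_1)\big)}\theta .$$

By Lemma 4.3, both $\delta$ and $b_1/\delta$ are exponentially small in $1/\theta$, while $d_3\to\infty$. Thus $h^3b_3^2/\delta^2=1000\,\delta b_3^2$ and $b_1b_3/\delta$ tend to 0. Conditions (2.1) and (2.2) hold for small $\theta$, and Theorem 4.1 applies. Q.E.D.

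**Corollary 2.** *For every sufficiently small $\theta$ and every $\eta>0$, the eight-parameter family of two-person schedules contains a non-empty open set of positive attractive schedules which retain both conventions with error $\eta$.*

In Theorem 4.2 response 1 is both payoff dominant and risk dominant. The perturbation may also add small noncontingent reinforcements which favor response 1 in any ratio. The convention of response 0 is retained all the same.

Some restriction on $\theta$ is necessary in Corollary 2, as the standard duality argument for additive systems shows (see [10, Chapter III]). Let $\theta=1$, and let the schedule be positive, attractive and two-person. From a pure state, a subject's next response is 1 with a probability $g_{aa'}$ which is nondecreasing in his own response $a$ and in his partner's response $a'$. Interchanging the responses if necessary, assume $g_{11}+g_{00}\le g_{10}+g_{01}$. The update is then a random choice among the maps

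$$1,\qquad a,\qquad a',\qquad\max(a,a'),\qquad0,$$

with respective probabilities

$$g_{00},\qquad g_{11}-g_{01},\qquad g_{11}-g_{10},\qquad g_{10}+g_{01}-g_{00}-g_{11},\qquad1-g_{11}.$$

Trace a response backward through $n$ updates. It can depend on the initial state only if it has ancestors at every step and none of them uses the constant map 1. This has probability at most $(1-g_{00})^n$. All initial states lie between the two constant ones, so the model is ergodic. For attractive two-person schedules, then, coexistence requires that learning be gradual.
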